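\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}[teo]{\sc Proposition}
\newtheorem{lem}[teo]{\sc Lemma}
\newtheorem{cor}[teo]{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{\sc Definition}
\newtheorem{obs}[teo]{\sc Remark}

\newcommand{\Ra}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

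\begin{document}

\begin{center}
{\large\bf Exact controllability of suspension bridges with slackening cables of arbitrary growth:\\ localized controls, impulses, delays, and nonlocal conditions}
\vskip.15in
Claude. Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent
{\bf Abstract.} We study a hinged beam model of a suspension bridge in which the control acts on an arbitrary nonempty open part of the deck. The Lazer--McKenna cable force $kw^+$ is replaced by any continuous nondecreasing function $g(w)$ that is bounded below, with no restriction on its growth. We prove global exact controllability in the energy space in every positive time. The result persists under arbitrary impulses, continuous pointwise nonlocal conditions of any size, and a delayed perturbation which, outside the control region, is bounded and depends continuously on the history of the displacement only. Perturbations that grow with the delayed state are allowed there when the nonlocal problem is solvable for some control. The perturbation may depend pointwise on the control, with linear growth of slope less than one. The proof uses wave packets arranged as in a Besicovitch set to make the cables lift the deck until they are slack almost all the time.\\[3pt]
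{\bf Keywords.} Lazer--McKenna model, suspension bridges, exact controllability, localized control, impulses, delays, nonlocal conditions, Besicovitch sets.\\[3pt]
{\bf AMS (MOS) subject classification:} Primary 93B05; Secondary 35L76, 35R12, 93C20.}

\section{Introduction}

A bridge is exposed to sudden gusts and to forces that depend on its earlier motion. Its cables also behave asymmetrically: they resist stretching, but go slack under compression. Lazer and McKenna \cite{LM} described the downward displacement $w$ of the deck by the hinged beam equation
\begin{equation}\label{LM}
w''+cw'+dw_{xxxx}+kw^+=p(t,x),\qquad 0<x<1,
\end{equation}
where $c,d,k>0$ and primes denote time derivatives. Stiffer cable laws are also used, notably $e^w-1$ in place of $w^+$ \cite{CM}.

Leiva \cite{Le} proved exact controllability of \eqref{LM} with a control acting on the whole deck. Zouhair and Leiva \cite{ZL} added impulses, delays and nonlocal conditions, again with a control on the whole deck. They obtained approximate controllability when the nonlinear term is bounded by a function of the delayed state. They obtained exact controllability when the cable force, the perturbation, the impulses and the nonlocal term are Lipschitz with small constants. See \cite{CGL} for a related beam equation with memory.

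Controls acting on part of the structure are harder to use. For \eqref{LM} they were studied by Yu \cite{Yu}. For plates, global results in a fixed time are known for Lipschitz nonlinearities \cite{LT} and for logarithmically superlinear ones \cite{Zh}; see \cite{ZhLi} for recent results of this type on Schr\"odinger equations. Loyola \cite{Lo} treats hinged beams and plates with analytic, asymptotically defocusing nonlinearities of any growth, in a time that depends on the size of the data. Niu and Xiang \cite{NX} recently proved small-time global controllability of the cubic Schr\"odinger equation on the circle. We know of no earlier result in arbitrary time for a beam with localized control and a cable force such as $(w^+)^3$ or $e^w-1$.

Let $\cO\subset(0,1)$ be a nonempty open set. With $z=(w,w')$ and $\tilde z_t(s)=z(t+s)$ for $s\in[-r,0]$, we consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
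w''+cw'+dw_{xxxx}+g(w)=p+u+f(t,x,\tilde z_t,u(t,x)), & t\in(0,T],\ t\ne t_k,\\[1mm]
z(s)+\fG\big(z(s+\tau_1),\dots,z(s+\tau_q)\big)=\rho(s), & s\in[-r,0],\\[1mm]
z(t_k^+)=z(t_k^-)+\fJ_k(t_k,z(t_k^-)), & k=1,\dots,m,\\[1mm]
w=w_{xx}=0, & x\in\{0,1\}.
\end{array}\right.
\end{equation}
Here $0<t_1<\dots<t_m<T$, $0<\tau_1<\dots<\tau_q<\min\{r,T\}$, and $p\in L^2((0,T)\times(0,1))$. A \emph{control} is a function $u\in L^2((0,T)\times(0,1))$ that vanishes for $x\notin\cO$. The system of \cite{ZL} has $g(w)=kw^+$ and $\cO=(0,1)$.

Theorem \ref{main} gives exact controllability of \eqref{sys} for every $\cO$ and every continuous nondecreasing $g$ that is bounded below. The size of the impulses and of the nonlocal term is unrestricted. Inside $\cO$, the term $f$ needs only mild integrability and a growth bound in $u$. Outside $\cO$, it must be bounded and depend continuously on the displacement history alone. If the nonlocal problem is solvable for some control, it may also depend on the delayed state, with any growth. For $\cO=(0,1)$ this removes the smallness condition of \cite{ZL} and turns their approximate controllability into exact controllability. The main novelty is the case of small $\cO$ and superlinear $g$, which we believe is new even without impulses, delays and nonlocal terms.

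The idea is as follows. If the deck is high enough, the cables are slack and the equation is linear. To lift the deck we send fast waves from $\cO$. Their crests stretch the cables briefly, and the cables pull upward. By arranging the waves along a Besicovitch family of lines, we prescribe where this force acts.

Averaging a nonlinearity by a fast signal is the classical dither technique \cite{ZS}. Passing through a large auxiliary trajectory is Coron's return method \cite{Co}, of which a version with high-frequency packets is developed in \cite{NX}. The combination of wave packets, Besicovitch sets and random signs goes back to Fefferman \cite{Fe}. The use of time windows shorter than the delay is taken from \cite{CGL,ZL}.

\section{Preliminaries and abstract formulation of the problem}

Let $Z=(H^2\cap H^1_0)(0,1)\times L^2(0,1)$, with $\|(w,y)\|^2=d\|w_{xx}\|_{L^2}^2+\|y\|_{L^2}^2$. The operator $\fA(w,y)=(y,-dw_{xxxx}-cy)$, with hinged boundary conditions, generates a strongly continuous group $\cS(t)$ on $Z$. We put $\fB y=(0,y)$. The symbol $\PC$ denotes left-continuous functions with finitely many discontinuities, at which right limits exist. These spaces carry the supremum norm.

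The maps $\fJ_k(t_k,\cdot):Z\to Z$ are arbitrary. The nonlocal term is given, pointwise in $x$, by
\[
\fG\big((w_1,y_1),\dots,(w_q,y_q)\big)=\big(h_1(w_1,\dots,w_q),\,h_2(y_1,\dots,y_q)\big),
\]
where $h_1,h_2:\Ra^q\to\Ra$ are continuous and $\fG$ maps $Z^q$ continuously into $Z$. We use the following hypotheses.

\begin{itemize}
\item[(G)] $g:\Ra\to\Ra$ is continuous, nondecreasing and bounded below.
\item[(F1)] For each $z\in\PC([-r,T];Z)$, the function $f(t,x,\tilde z_t,\nu)$ is measurable in $(t,x)$ and continuous in $\nu\in\Ra$. Moreover $|f(t,x,\tilde z_t,\nu)|\le a|\nu|+b_z(t,x)$, with $a<1$ and $b_z\in L^2$.
\item[(F2)] There are $r_0\in(0,r]$ and a nondecreasing function $\mathcal H$ such that, for $\varphi=(\varphi^1,\varphi^2)\in\PC([-r,0];Z)$,
\[
f(t,x,\varphi,0)=f_0\big(t,\varphi|_{[-r,-r_0]},\varphi^1\big)(x),\qquad x\notin\cO.
\]
Here $f_0(t,\psi,y)\in L^2((0,1)\setminus\cO)$ is defined for $\psi\in\PC([-r,-r_0];Z)$ and $y\in\PC([-r,0];C[0,1])$. It is continuous in $y$, is measurable in $t$ when $\psi,y$ are the history segments of any $\PC$ functions, and satisfies $\|f_0(t,\psi,y)\|_{L^2}\le\mathcal H(\|\psi\|_\infty)$.
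\item[(F3)] The map $f_0$ does not depend on $\psi$.
\end{itemize}
Hypotheses (F2) and (F3) are void when $\cO=(0,1)$.

A \emph{mild solution} on $[-r,T']$, where $\tau_q\le T'\le T$, is a function $z\in\PC([-r,T'];Z)$ that satisfies the nonlocal condition and, for $0\le t\le T'$,
\[
z(t)=\cS(t)z(0)+\int_0^t\cS(t-s)\fB\big[p+u-g(w)+f(s,\cdot,\tilde z_s,u)\big]ds+\sum_{t_k<t}\cS(t-t_k)\fJ_k(t_k,z(t_k)).
\]

\begin{defi}(Exact controllability).
System \eqref{sys} is exactly controllable on $[0,T]$ if, for all $\rho\in\PC([-r,0];Z)$ and $z^*\in Z$, there are a control $u$ and a corresponding mild solution with $z(T)=z^*$.
\end{defi}

We begin with the linear equation. Rescaling time, we take $d=1$ in the proofs and write $L=\partial_t^2+c\partial_t+\partial_x^4$. Fix $0<\alpha<\beta<1$ with $(\alpha,\beta)\subset\cO$, fix $\varsigma>0$, and put
\[
\Omega=(0,\alpha)\cup(\beta,1),\quad Q=(0,\varsigma)\times(0,1),\quad Q'=(0,\varsigma)\times\Omega,\quad Q_*=[\tfrac\varsigma4,\tfrac{3\varsigma}4]\times[0,1].
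\]
Let $\cE$ be the space of $w$ such that $(w,w')\in C([0,\varsigma];Z)$ is a mild solution of $z'=\fA z+\fB F$ for some $F\in L^2(Q)$; then $Lw=F$. Let $\cE_0$ be the subspace where $(w,w')$ vanishes at $t=0$ and $t=\varsigma$. A function is \emph{$\delta$-balanced} if it has zero integral on each set of some finite partition of $Q$ into measurable sets of diameter at most $\delta$.

\begin{lem}\label{linear}
There is a linear map $(z^0,z^1,F)\mapsto w\in\cE$, defined on $Z\times Z\times L^2(Q)$, such that $w$ has initial state $z^0$, has final state $z^1$, and satisfies $Lw=F$ on $Q'$. This map is compact into $C([0,\varsigma];C^1[0,1])$. Write $w=KF$ when $z^0=z^1=0$. Then:
\begin{itemize}
\item[(a)] $\|KF\|_\infty\le C_K\|F\|_{L^1(Q)}$.
\item[(b)] For each $C_0$ there is $\delta>0$ such that $\|KF\|_\infty\le1$ whenever $F$ is $\delta$-balanced and $\|F\|_{L^1}\le C_0$.
\item[(c)] If $F$ is supported in $Q_*$, so is $KF$. For all $F$ we have $|KF|\le C\|F\|_{L^2}\,x(1-x)$. Given $C_0,\epsilon>0$, there is $\delta>0$ such that $|KF|\le\epsilon\, x(1-x)$ whenever $F$ is $\delta$-balanced and $\|F\|_{L^2}\le C_0$.
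\end{itemize}
\end{lem}

\begin{proof}
Take $\chi\in C_c^\infty(\alpha,\beta)$ with $\chi\ge0$ and $\chi\ne0$, and consider the Gramian
\[
\fW=\int_{\varsigma/4}^{3\varsigma/4}\cS(\varsigma-s)\fB\chi\fB^*\cS(\varsigma-s)^*\,ds .
\]
Its invertibility is classical (compare \cite{Ha}); we recall the argument. If $\xi\in Z$ contains only modes $j>N$, with $N$ large, then
\[
\fB^*\cS(t)^*\xi=e^{-ct/2}\sum_{j>N}\big(a_j^+e^{i\nu_jt}+a_j^-e^{-i\nu_jt}\big)\sin j\pi x,\qquad \nu_j=\sqrt{j^4\pi^4-c^2/4},
\]
and $\sum|a_j^\pm|^2\asymp\|\xi\|^2$. Ingham's inequality \cite{In} says that exponentials whose real frequencies have gaps at least $\gamma$ form a Riesz sequence on any bounded interval longer than $2\pi/\gamma$. Apply it for each $x$, and use $\inf_j\int\chi\sin^2j\pi x\,dx>0$. It follows that, for each $t>0$, the form $\int_0^t\!\int\chi|\fB^*\cS(s)^*\xi|^2\,dx\,ds$ is coercive on a subspace of finite codimension.

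The kernel $\mathcal K_t$ of this form is thus finite dimensional, and it decreases with $t$. Hence $\mathcal K_{t'}=\mathcal K_{t''}$ for some $0<t'<t''<t$, and this space is invariant under $\cS(s)^*$ for small $s>0$. If it were nonzero, its complexification would contain an eigenvector of $\fA^*$. This is impossible, since the second component of an eigenvector is a nonzero multiple of some $\sin j\pi x$. So $\mathcal K_t=\{0\}$, the form is coercive on $Z$, and $\fW$ is invertible.

Let $w$ solve $Lw=F+u$ with initial state $z^0$, where
\[
u(s)=\one_{[\varsigma/4,3\varsigma/4]}(s)\,\chi\fB^*\cS(\varsigma-s)^*\fW^{-1}(z^1-\cS(\varsigma)z^0-\xi_F),\qquad \xi_F=\int_0^\varsigma\cS(\varsigma-s)\fB F\,ds .
\]
Its final state is $z^1$. The energy estimate and the Arzel\`a--Ascoli theorem give the compactness. The first two assertions of (c) follow at once.

For (a) we argue as in \cite{DL}. Let $\cD$ be the operator $\sin j\pi x\mapsto j\sin j\pi x$, acting on each component. It commutes with $\cS$ and $\cS^*$. The matrix entries of $[\cD,\chi]$ in the sine basis are $O((1+|i-j|)^{-2})$, so this commutator is bounded on $L^2$. Therefore $\cD\fW\cD^{-1}-\fW$ is compact, and the injective operator $\cD\fW\cD^{-1}$ is invertible. By duality, $\fW^{-1}$ is bounded for the norm $\|\cD^{-1}\cdot\|$ of $Z_{-1}=H_0^1\times H^{-1}$. Since $L^1(0,1)\subset H^{-1}$, we obtain
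\[
\sup_t\|(KF,(KF)')(t)\|_{Z_{-1}}\le C\|F\|_{L^1(Q)} .
\]
This proves (a). It also shows that $K$ sends $L^1$-bounded sets to relatively compact subsets of $C(\overline Q)$.

Now let $F_n$ be bounded in $L^1$ and $\delta_n$-balanced, with $\delta_n\to0$. Then $\int_Q F_n\varphi\to0$ for all $\varphi\in C(\overline Q)$. The coefficients of $\xi_{F_n}$ in the orthonormal sine basis of $Z$ are uniformly bounded, and each tends to zero. Hence $\xi_{F_n}\to0$ in $Z_{-1}$, and the controls tend to zero in $L^\infty(0,\varsigma;H^{-1})$. For fixed $t$, each sine coefficient of the first component of $\int_0^t\cS(t-s)\fB F_n\,ds$ also tends to zero, because its kernel vanishes at $s=t$ and so extends continuously by zero. By compactness, $KF_n\to0$ uniformly, which proves (b). If $F_n$ is also bounded in $L^2$, the convergence holds in $C([0,\varsigma];C^1[0,1])$. This completes (c).
\end{proof}

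\section{A lifting trajectory and fast waves}

Fix a smooth even function $\zeta$ with $0\le\zeta\le1$, $\zeta=1$ on $[-\alpha,\alpha]$, and $\zeta=0$ for $|x|\ge\beta$. The first lemma shows that a force of one sign outside $(\alpha,\beta)$ suffices to lift the deck and return it to rest.

\begin{lem}\label{lift}
There is $\Phi\in\cE_0$ such that $\Phi>0$ in $Q$, $\Phi\ge c_*x(1-x)$ on $Q_*$ with $c_*>0$, and
\[
L\Phi=1+\mu\quad\text{on }Q',
\]
where $\mu\ge0$ is bounded and supported in $Q_*$.
\end{lem}

\begin{proof}
Let $\Psi(y)=\pi^{-1/2}\int_0^y\cos(s^2/4-\pi/4)\,ds$. This is the sum of the two normalized Fresnel integrals at $y/\sqrt{2\pi}$. Both are positive for $y>0$ and tend to $1/2$, and $\Psi'(0)>0$. Hence $\Psi(y)\asymp\min\{y,1\}$ for $y\ge0$. The Schr\"odinger kernel on the line gives $\cos(t\partial_x^2)\operatorname{sgn}=\Psi(x/\sqrt t)$.

Let $I_0$ be the modified Bessel function. The solution of $y''+cy'+\nu^2y=0$ with $y(0)=0$, $y'(0)=1$ is
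\[
y(t)=e^{-ct/2}\int_0^tI_0\big(\tfrac c2\sqrt{t^2-s^2}\big)\cos(\nu s)\,ds .
\]
Indeed, the kernel $I_0(\frac c2\sqrt{t^2-s^2})$ is annihilated by $\partial_t^2-\partial_s^2-c^2/4$, and two integrations by parts give the claim. Define $\psi_c$ by $\psi_c(0,\cdot)=0$ and
\[
\partial_t\psi_c(t,x)=e^{-ct/2}\int_0^tI_0\big(\tfrac c2\sqrt{t^2-s^2}\big)\Psi(x/\sqrt s)\,ds .
\]
The Fourier transform in $x$ shows that $L\psi_c=\operatorname{sgn}x$, with zero initial state. For $t\le\varsigma$, the functions $\psi_c$, $\psi_c'$, $\psi_c''$ are bounded, and hence so is $\partial_x^4\psi_c$. As $\psi_c$ is odd in $x$, it satisfies the hinged conditions at $0$. For $0<x\le1$ and $0<t\le\varsigma$ we have $\psi_c>0$ and $|\psi_c|+|\psi_c'|\le Cx$. If also $t\ge\varsigma/4$, then $\psi_c\ge x/C$. All of this holds with $-c$ in place of $c$.

Choose a smooth $\chi_0(t)\in[0,1]$ equal to $1$ for $t\le\varsigma/3$ and to $0$ for $t\ge2\varsigma/3$. Put $\theta(t)=\big((t-\frac\varsigma4)^+(\frac{3\varsigma}4-t)^+\big)^2$ and
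\[
\Phi_0=\chi_0(t)\psi_c(t,x)+(1-\chi_0(t))\psi_{-c}(\varsigma-t,x)+C_1\theta(t)\sinh\lambda x .
\]
For $0<x<1$,
\[
L\Phi_0=1+O(x)\one_{[\varsigma/3,2\varsigma/3]}(t)+C_1(\theta''+c\theta'+\lambda^4\theta)\sinh\lambda x .
\]
Inside $(\varsigma/4,3\varsigma/4)$, the function $\theta''+c\theta'$ has positive limits at both endpoints, and $\theta>0$. So for large $\lambda$ the last bracket has a positive lower bound on this interval. For large $C_1$ we get $L\Phi_0\ge1$, with equality outside $Q_*$. Take $\Phi=\zeta\Phi_0(t,x)+(1-\zeta)\Phi_0(t,1-x)$.
\end{proof}

Next we need two families of lines. They are variants of the dyadic construction of Besicovitch sets in \cite{Wo}, and \eqref{cordoba} below is C\'ordoba's estimate \cite{Cd}. For affine functions $P,\tilde P$ of $\xi\in\Ra$, for $n\ge2$ and $\sigma\in\{0,1\}^n$, put
\[
b_j=P+\Big(1-\frac jn\Big)\tilde P,\qquad l_\sigma=\sum_{j=1}^n\sigma_j2^{-j}b_j,\qquad T_\sigma=\{(s,\xi):|s-l_\sigma(\xi)|<2^{-n-1}\}.
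\]
The function $\cM=\sum_\sigma\one_{T_\sigma}$ satisfies $\int\cM\,ds=1$ for each $\xi$. The \emph{first family} has $(P,\tilde P)=(\xi-2,\xi)$, and the \emph{second family} has $(P,\tilde P)=(2-\xi,2\xi)$.

\begin{lem}\label{tubes}
The following hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] In the first family the slopes are distinct, $\cM\le1$ for $|\xi|\ge3$, and $|\{s:\cM\ne0\}|\le C/n$ for $1\le\xi\le4/3$.
\item[(b)] In the second family, $\cM\le1$ for $0\le\xi\le1$, and $|\{s:\cM\ne0\}|\le C|\xi|/n$ for $|\xi|\ge3$.
\item[(c)] In both families, for $X\ge1$,
\begin{equation}\label{cordoba}
\int_{|\xi|\le X}\int\cM^2\,ds\,d\xi\le CXn .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Suppose that $P\tilde P\ge0$ at $\xi$. Then the $b_j$ have one sign, and $|b_j|\ge|P|$ is nonincreasing in $j$. If $\sigma,\sigma'$ first differ at index $j$, then
\[
|l_\sigma-l_{\sigma'}|\ge2^{-j}|b_j|-\sum_{i>j}2^{-i}|b_i|\ge2^{-n}|P| .
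\]
This proves both assertions $\cM\le1$. Applied to the leading coefficients of $P,\tilde P$, it shows that the slopes in the first family are distinct.

In the other two ranges of $\xi$ we have $b_j=(\theta-j/n)\tilde P$, where $\theta=1+P/\tilde P\in[0,5/6]$. Let $j_0=\lfloor n\theta\rfloor$. For $j>j_0$, the numbers $b_j$ have one sign and $|b_j|\le(j-j_0)|\tilde P|/n$. Once the first $j_0$ digits are fixed, $l_\sigma(\xi)$ therefore lies in an interval of length $2^{1-j_0}|\tilde P|/n$. Thus $|\{s:\cM\ne0\}|\le2|\tilde P|/n+2^{j_0-n}$, which completes (a) and (b).

In both families the points $l_\sigma(0)$ are $2^{1-n}$-separated. Suppose that $T_\sigma$ and $T_{\sigma'}$ meet over $|\xi|\le X$, and let $\Delta=|l_\sigma(0)-l_{\sigma'}(0)|>0$. Their slopes differ by at least $\Delta/(2X)$, so $|T_\sigma\cap T_{\sigma'}|\le2X4^{-n}/\Delta$. Summing over $\sigma'\neq\sigma$ gives at most $CXn2^{-n}$. Summing over $\sigma$ and adding the diagonal terms gives (c).
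\end{proof}

Fix $\Theta\in C_c^\infty(-1,1)$ with $0\le\Theta\le1$ and $\Theta=1$ on $[-\frac12,\frac12]$.

\begin{lem}\label{packet}
Let $\gamma,\epsilon>0$ and $s_0,\theta\in\Ra$. For $\kappa>0$ put $\lambda=\kappa/(2\gamma)$. There is a smooth real function $U$ on $\Ra^2$, supported in $|\kappa t-\gamma x-s_0|<\epsilon$, such that, as $\kappa\to\infty$,
\[
U=\Theta\Big(\frac{\kappa t-\gamma x-s_0}{\epsilon}\Big)\cos(\lambda^2t-\lambda x+\theta)+O(1/\kappa),\qquad LU=O(1/\kappa),
\]
uniformly in $t$, $\theta$ and $|x|\le1$.
\end{lem}

\begin{proof}
With $y=2\lambda t-x$, a direct computation gives
\[
L\big(e^{i(\lambda^2t-\lambda x)}a(y,x)\big)=e^{i(\lambda^2t-\lambda x)}\big(4i\lambda^3\partial_x+\lambda^2D_1+\lambda D_2+D_3\big)a,
\]
where the $D_j$ are differential operators in $(y,x)$ with constant coefficients independent of $\lambda$. Put $a_0=\Theta((\gamma y-s_0)/\epsilon)$ and $a_{-1}=a_{-2}=0$. For $j=1,2,3$, solve
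\[
4i\partial_xa_j=-D_1a_{j-1}-D_2a_{j-2}-D_3a_{j-3},\qquad a_j(y,0)=0.
\]
This does not enlarge the support in $y$. Take $U=\operatorname{Re}\big(e^{i(\lambda^2t-\lambda x+\theta)}\sum_{j=0}^3\lambda^{-j}a_j\big)$.
\end{proof}

For an open interval $E\subset(0,\varsigma)$, a \emph{wave on $E$} is a function $W\in C^\infty(\overline Q)$ that satisfies the hinged conditions, has compact time support in $E$, and obeys $|LW|\le1$ on $Q'$. Waves belong to $\cE_0$.

\begin{lem}\label{waves}
Let $I\subset\Omega$ be an open interval, let $R=E\times I$, and let $B>0$.
\begin{itemize}
\item[(a)] For every sufficiently large $A$ there is a wave $W$ on $E$ such that
\[
|W|\le C_IB\ \text{ on }Q'\setminus R,\qquad \sup_{x\in\Omega}\int_EW^2dt\le B^2|E|,\qquad |\{W\ge AB\}\cap R|\ge\frac{c_0|R|}{A^2}.
\]
Here $c_0>0$ is absolute, and $C_I$ depends only on $I$.
\item[(b)] For every sufficiently large integer $n$ there is a wave $W$ on $E$ such that
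\[
|\{W\ge B\}\cap R|\ge\frac1{C_R},\qquad |\{W\ne0\}\cap Q'\setminus R|\le\frac{C_R}n,\qquad \int_{Q'}W^4\le C_RB^4n .
\]
Here $C_R$ depends only on $R$.
\item[(c)] Suppose that $g\ge0$ satisfies {\rm(G)} and that $g(s)\asymp s^2$ as $s\to+\infty$. Given $\fm,M,\eta>0$, there are a wave $W$ on $E$ and a set $S\subset E\times\Omega$ such that $W=0$ on $Q'\setminus S$ and
\[
\int_\Omega\Big|\int_E\one_S\,g(W+v)\,dt-\fm\Big|\,dx\le\eta\qquad\text{for all measurable $v$ with }|v|\le M .
\]
\end{itemize}
\end{lem}

\begin{proof}
By the symmetry $x\mapsto1-x$, we may assume $I\subset(0,\alpha)$. We use the fast time $s=\kappa t$, and $\kappa$ is always chosen last, as large as needed.

Let $U$ be a finite linear combination of packets from Lemma \ref{packet}, supported in $|s|<D/4$ when $|x|\le1$. Put
\[
V(t,x)=\zeta(x)\big(U(t,x)-U(t,-x)\big).
\]
This function is odd in $x$, vanishes for $x\ge\beta$, and satisfies $LV=O(1/\kappa)$ for $x\in\Omega$. A \emph{train} is a sum of at most $\kappa|E|/D$ time translates of $V$ with disjoint time supports in $E$. Any fixed multiple of a train is a wave when $\kappa$ is large. In (a) and (b) we use $\lfloor\kappa|E|/D\rfloor$ translates. Passing from $V$ to the train then multiplies integrals and measures in $s$ by a factor between $|E|/(2D)$ and $|E|/D$.

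Let $\xi(x)$ be the increasing affine map of $I$ onto $(-3,3)$. Choose $\gamma_I$, independent of $n$, so that all the lines $s=l_\sigma(\xi(x))+\gamma_Ix$ have slope at least $1$. This shear preserves the conclusions of Lemma \ref{tubes}. Place on each line a packet $U_\sigma$ with $\epsilon=2^{-n-1}$, phase $\theta_\sigma$ and leading envelope $\Theta_\sigma$, and let $U=\sum U_\sigma$. We can take $D$ to depend only on $I$.

Let $U^0$ be the sum of the leading terms, and let $\cM_0=\sum\Theta_\sigma^2$. Then $\cM_0\le\cM$ and $\int\cM_0\,ds\ge1/2$. If the phases are independent and uniform on $[0,2\pi]$, the value of $U^0$ at each point is a symmetric random variable with
\begin{equation}\label{moments}
\mathbb E(U^0)^2=\cM_0/2,\qquad \mathbb E(U^0)^4\le3(\cM_0/2)^2 .
\end{equation}

(a) Use the first family. For $x\in[-1,1]\setminus I$ the tubes are disjoint, so $|U|\le2$. Hence $|V|\le4$ outside $I$. The frequencies of the packets in $s$ are distinct positive multiples of $\kappa$. Therefore $\int U^2ds-\frac12\int\cM_0\,ds\to0$, uniformly in $x$ and in the phases, and so $\int V^2ds\le4$.

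With $C$ from Lemma \ref{tubes}, let $\Sigma=\{(s,\xi):1\le\xi\le4/3,\ \cM_0\ge n/(4C)\}$. Part (a) of that lemma gives $\int_\Sigma\cM_0\ge1/12$. By \eqref{cordoba} and the Cauchy--Schwarz inequality, $|\Sigma|\ge c'/n$. Here $c',c''$ denote absolute positive constants. By \eqref{moments}, symmetry and the Paley--Zygmund inequality, $U^0\ge\sqrt{\cM_0}/2$ with probability at least $1/24$ at each point. So, for each $\kappa$, some choice of phases gives this inequality on a subset of $\Sigma$ of measure at least $c'/(24n)$. On this subset $V\ge U^0-3$.

Let $W$ be $B\sqrt D/2$ times the train. The first two assertions hold with $C_I=2\sqrt D$. For large $n$, we also have $W\ge c''B\sqrt{Dn}$ on a subset of $R$ of measure at least $c''|R|/(Dn)$. The least $n$ with $c''\sqrt{Dn}\ge A$ gives the third assertion.

(b) Use the second family. By \eqref{moments} and \eqref{cordoba}, we can choose the phases so that $\int_{|x|\le1}\int U^4\,ds\,dx\le Cn$, where $C$ now depends on $I$. For $x\in[-1,1]\setminus I$, the support of $U$ in $s$ has measure at most $C/n$. This applies in particular to the reflected term $U(t,-x)$ for all $x\in(0,\alpha)$. For $0\le\xi\le1$ the tubes are disjoint. Since $\cos\ge1/2$ on a third of each period, $U^0\ge1/2$ on a set of $s$-measure at least $1/7$ when $\kappa$ is large. For large $n$ it follows that $V\ge1/3$ on a set of $s$-measure at least $1/8$. Take $W$ to be $3B$ times the train.

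(c) It suffices to treat $(0,\alpha)$ and then add the corresponding wave for $(\beta,1)$. Fix $\epsilon\in(0,\alpha)$, put $M'=M+1$, and define
\[
H_\pm(A)=\frac1{2\pi}\int_{-1}^1\int_0^{2\pi}g\big(A\Theta(s)\cos\theta\pm M'\big)\,d\theta\,ds .
\]
Monotonicity gives $g(y+M')\le g((1+\epsilon)y-M')+g(M'+2M'/\epsilon)$ for all $y$. Hence $H_+(A)\le H_-((1+\epsilon)A)+C_{\epsilon,M}$. Since $H_-(A)\asymp A^2$, the inequality $H_-((1+\epsilon)A)\le(1+\epsilon)^3H_-(A)$ holds for arbitrarily large $A$. So there are arbitrarily large $A$ with
\[
H_+(A)\le(1+\epsilon)^4H_-(A).
\]

Let $U$ be $A$ times a single packet with $\gamma=1$, $s_0=0$ and width $\epsilon$, and take $D=8$. Let $W$ be a train of $\lfloor\fm\kappa/(2\epsilon H_-(A))\rfloor$ translates, which is admissible when $A$ is large. Let $S$ be the union of the corresponding translates of the strips $|s\pm x|<\epsilon$, restricted to $0<x<\alpha$.

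For $\epsilon\le x<\alpha$ the two strips are disjoint. By averaging the fast phase, the integral of $g(W+v)$ in $s$ across each strip lies between $\epsilon H_-(A)-o(1)$ and $\epsilon H_+(A)+o(1)$. This is uniform in $x$ and $v$ as $\kappa\to\infty$. Hence
\[
\fm-o(1)\le\int_E\one_S\,g(W+v)\,dt\le(1+\epsilon)^4\fm+o(1).
\]
For $x<\epsilon$ the same integral is at most $2\fm\,g(2A+M')/H_-(A)\le C\fm$ for large $A$, with $C$ depending only on $g$ and $\Theta$. The total error is $O(\epsilon\fm)+o(1)$. Choose $\epsilon$, then $A$, then $\kappa$.
\end{proof}

\section{Exact controllability}

Put $T_0=\max\{t_m,\tau_q\}<T$.

\begin{teo}\label{main}
Let $\cO\subset(0,1)$ be any nonempty open set, and assume {\rm(G)}, {\rm(F1)} and {\rm(F2)}.
\begin{itemize}
\item[(a)] For every $z^*\in Z$, every mild solution of \eqref{sys} on $[-r,T_0]$ extends, together with its control, to a mild solution on $[-r,T]$ with $z(T)=z^*$. Thus \eqref{sys} is exactly controllable on $[0,T]$ if and only if, for each $\rho$, it has a mild solution on $[-r,T_0]$ for some control.
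\item[(b)] If {\rm(F3)} holds, or if $\fG=0$, then \eqref{sys} is exactly controllable on $[0,T]$.
\end{itemize}
\end{teo}

The main step is the following proposition. A \emph{trajectory} on a time interval means an element of the corresponding space $\cE$.

\begin{prop}\label{core}
Assume {\rm(G)}. Let $s_0<\dots<s_n$, let $z_i^0,z_i^1\in Z$ for $1\le i\le n$, and put $\mathcal Y=\prod_iC([s_{i-1},s_i]\times[0,1])$. Let $\cF:\mathcal Y\to L^2((s_0,s_n)\times(0,1))$ be continuous with bounded range. Then there is $w\in\mathcal Y$ which, on each $[s_{i-1},s_i]$, is a trajectory from $z_i^0$ to $z_i^1$ and satisfies
\[
Lw+g(w)=\cF(w)\qquad\text{for }x\in\Omega .
\]
\end{prop}

\begin{proof}
We carry out the construction on each interval separately, writing it as $[0,\varsigma]$. Let $w_F$ be the trajectory of Lemma \ref{linear} with the prescribed end states and source $F$. As $F$ runs over the range of $\cF$, it stays in a compact subset of $C(\overline Q)$. If $g$ is bounded, include it in $\cF$ and apply Schauder's theorem to $w\mapsto w_{\cF(w)}$.

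Assume from now on that $g$ is unbounded. Moving a constant into $\cF$, we may suppose that $g(-\infty)=0$, so that $g\ge0$.

\medskip\noindent\emph{Step 1: the form of the solution.}
Take $\Phi$ and $\mu$ from Lemma \ref{lift}, with $\mu=0$ outside $Q'$. For $\Lambda>0$ put
\[
M_0=1+(3+\varsigma)C_K+\sup_F\|w_F\|_\infty,\qquad M=M_0+2\Lambda\|\Phi\|_\infty,\qquad \Gamma=g(M_0+1-\Lambda\Phi/2).
\]
Since $\Phi>0$ in $Q$, dominated convergence gives $\|\Gamma\|_{L^1(Q)}\le1$ for large $\Lambda$. We consider only such $\Lambda$. Let
\[
\mathcal V=\{v\in C(\overline Q):|v|\le M_0+\Lambda\Phi/2\}.
\]
We shall choose rectangles $R_j=E_j\times I_j\subset Q'$ with disjoint time intervals $E_j$, waves $W_j$ on $E_j$, and numbers $\fm_j\ge0$, for $1\le j\le J$. We shall also choose $W_0$, which is zero or a finite sum of waves on further disjoint intervals. For $(v,a)\in\mathcal V\times[0,1]^J$ put
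\[
W=W_0+\sum_{j=1}^Ja_jW_j,\qquad w=v-\Lambda\Phi+W,\qquad G=\one_{Q'}\,(g(w)-\Gamma)^+ .
\]
Then $|v-\Lambda\Phi|\le M$, and $|LW|\le1$ on $Q'$. Moreover,
\begin{equation}\label{Gprop}
0\le\one_{Q'}g(w)-G\le\Gamma,\qquad G=0\ \text{ wherever }W\le1 .
\end{equation}
The choices will ensure two properties:
\begin{itemize}
\item[(P1)] $\displaystyle\int_{R_j}(g(W_j-M)-\Gamma)^+\ge\fm_j$ for each $j$.
\item[(P2)] If $(v,a)$ is such that $\int_{R_j}G=\fm_j$ for all $j$, then
\[
\big|K\big(G-\Lambda(\one_{Q'}+\mu)\big)\big|\le1+2C_K+\Lambda\Phi/2 .
\]
\end{itemize}

\noindent\emph{Step 2: {\rm(P1)} and {\rm(P2)} imply the proposition.}
Put
\[
e=\one_{Q'}\big(g(w)+LW-\Lambda(1+\mu)\big).
\]
Let $\Pi$ be the pointwise truncation onto $\mathcal V$, and let $\Pi_0$ be the projection of $\Ra$ onto $[0,1]$. On the product of the sets $\mathcal V\times[0,1]^J$ over all $n$ intervals, consider the map given on each interval by
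\[
v\mapsto\Pi\big(w_{\cF(w)}-Ke\big),\qquad a_j\mapsto\Pi_0\Big(a_j+\fm_j-\int_{R_j}G\Big).
\]
It is a continuous self-map of a closed bounded convex set. The waves are fixed, so $e$ stays bounded in $L^2$, and the range is relatively compact by Lemma \ref{linear}. Schauder's theorem gives a fixed point.

At this point $\int_{R_j}G=\fm_j$ for every $j$. This is clear if $0<a_j<1$. If $a_j=0$, then $G=0$ on $R_j$ by \eqref{Gprop}, and the fixed point equation forces $\fm_j=0$. If $a_j=1$, the equation gives $\int_{R_j}G\le\fm_j$, and (P1) gives the reverse inequality.

By \eqref{Gprop}, the functions $e$ and $G-\Lambda(\one_{Q'}+\mu)$ differ by at most $1+\varsigma$ in $L^1$. So (P2) and Lemma \ref{linear}(a) yield
\[
|w_{\cF(w)}-Ke|\le M_0+\Lambda\Phi/2 .
\]
The truncation is therefore inactive, and $v=w_{\cF(w)}-Ke$. Since $Ke$, $\Phi$ and $W$ belong to $\cE_0$, the function $w$ is a trajectory with the required end states. On $Q'$,
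\[
Lw=\cF(w)-e-\Lambda(1+\mu)+LW=\cF(w)-g(w).
\]

\medskip\noindent\emph{Step 3: the choices when $g(s)\asymp s^2$ fails at $+\infty$.}
Fix $\Lambda$ and put $W_0=0$. Take $\delta$ from Lemma \ref{linear}(b) for $C_0=2\Lambda\int_{Q'}(1+\mu)$. Partition $Q'$ into rectangles $Q_1,\dots,Q_J$ of diameter at most $\delta$. Choose rectangles $R_j\subset Q_j$ with disjoint time intervals, and put $\fm_j=\Lambda\int_{Q_j}(1+\mu)$. We claim that there are waves with
\begin{equation}\label{claim}
\int_{R_j}g(W_j-M)\ge\fm_j+1,\qquad \int_{\{|W_j|>1\}\cap Q'\setminus R_j}g(|W_j|+M)\le\frac1J .
\end{equation}

Suppose first that $\limsup_{s\to+\infty}g(s)/s^2=\infty$. Apply Lemma \ref{waves}(a) with $B=1/C_{I_j}$ and $AB=s+M$. The second integral in \eqref{claim} vanishes. The first is at least $c_0|R_j|B^2g(s)/(s+M)^2$, which can be made arbitrarily large.

Otherwise, $g(s)\le c_2(1+s^2)$ for some $c_2$, and $\liminf_{s\to+\infty}g(s)/s^2=0$. Apply Lemma \ref{waves}(b) with $B$ so large that $g(B-M)\ge C_{R_j}(\fm_j+1)$. This gives the first inequality. Take a large $s\ge2M$, write $g(s)=\epsilon^2s^2$, and choose $n=\lceil\epsilon s^2\rceil$. Note that $n\to\infty$ as $s\to\infty$. Where $|W_j|+M\le s$, the second integrand is at most $\epsilon^2s^2$. Elsewhere $|W_j|\ge s/2\ge M$, and the integrand is at most $32c_2W_j^4/s^2$. The second integral is thus at most
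\[
C_{R_j}\Big(\frac{\epsilon^2s^2}{n}+\frac{32c_2B^4n}{s^2}\Big)\le C_{R_j}(1+64c_2B^4)\,\epsilon .
\]
Since $\epsilon\to0$ along a sequence $s\to\infty$, this proves \eqref{claim}.

The first inequality in \eqref{claim} implies (P1). By the second and \eqref{Gprop}, the part of $G$ outside $\bigcup R_j$ has $L^1$ norm at most $1$. Under the hypothesis of (P2), the function $G\one_{\bigcup R_j}-\Lambda(\one_{Q'}+\mu)$ is $\delta$-balanced and has $L^1$ norm at most $C_0$. Parts (a) and (b) of Lemma \ref{linear} give (P2).

\medskip\noindent\emph{Step 4: the choices when $g(s)\asymp s^2$ at $+\infty$.}
Here the small-amplitude parts of the waves are not negligible, and we use the height of the deck to keep them from stretching the cables. Fix $c_1,c_2>0$ with $g(s)\ge c_1s^2$ for large $s$ and $g(s)\le c_2(1+(s^+)^2)$ for all $s$. Put $c_3=2(1+\|\mu\|_\infty)/(c_0c_1)$. We shall choose $\delta$, then $\Lambda\ge1+2M_0^2$, then $\delta'\le\delta$, and finally the waves.

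Partition $\Omega$ into intervals $I^1,\dots,I^N$ of length at most $\delta$. Partition $(0,\varsigma)$ into equal intervals $E^l$ of length $\delta'$, their number being a multiple of $4$. Split each $E^l$ into equal subintervals $E^{l,0},\dots,E^{l,N}$.

On each $E^{l,0}$ take the wave of Lemma \ref{waves}(c), with $\fm=\Lambda\delta'$ and $\eta=\delta'/\varsigma$. Let $W_0$ be the sum of these waves. For each pair $j=(l,i)$ with $E^l\subset(\varsigma/4,3\varsigma/4)$ and $1\le i\le N$, put
\[
R_j=E^{l,i}\times I^i,\qquad \fm_j=\Lambda\int_{E^l\times I^i}\mu .
\]
Take $W_j$ from Lemma \ref{waves}(a), with $B^2=c_3(N+1)\Lambda$ and with $A$ so large that $g(AB-M)-g(M_0+1)\ge c_1A^2B^2/2$. Then the integral in (P1) is at least
\[
\tfrac12c_0c_1B^2|R_j|=(1+\|\mu\|_\infty)\Lambda|E^l||I^i|\ge\fm_j ,
\]
so (P1) holds.

Now assume the hypothesis of (P2). Write $G=G_0+G_1+G_2$, where $G_0$ is the restriction of $G$ to the time intervals $E^{l,0}$, and $G_1$ is its restriction to $\bigcup R_j$. Let a bar denote averaging in time over each $E^l$, for fixed $x$. Then
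\begin{equation}\label{split}
G-\Lambda(\one_{Q'}+\mu)=(\bar G_1-\Lambda\mu)+G_2+(\bar G_0-\Lambda\one_{Q'})+(G_0+G_1-\bar G_0-\bar G_1).
\end{equation}
We estimate the image under $K$ of each of the four terms.

On $R_j$ we have $G\le c_2(1+2M_0^2+2W_j^2)$. The $L^2$ bound in Lemma \ref{waves}(a) gives
\[
0\le\bar G_1\le c_2(1+2M_0^2)+\frac{2c_2B^2}{N+1}\le c_2(1+2c_3)\Lambda .
\]
So $\bar G_1/\Lambda-\mu$ is bounded independently of all our choices. It is supported in $Q_*$ and has zero integral on each $E^l\times I^i$. By Lemmas \ref{linear}(c) and \ref{lift}, we can fix $\delta$ so that $|K(\bar G_1-\Lambda\mu)|\le\Lambda\Phi/4$.

The function $G_2$ is supported in $Q_*$. The first bound in Lemma \ref{waves}(a) gives
\[
0\le G_2\le g\big(M_0+C_\delta\sqrt\Lambda-\Lambda\Phi/2\big),
\]
with $C_\delta$ independent of $\Lambda$ and $\delta'$. The right side is $O(\Lambda)$ uniformly, and tends to zero pointwise in $Q$ as $\Lambda\to\infty$. Its $L^2$ norm is therefore $o(\Lambda)$. By Lemma \ref{linear}(c), we can fix $\Lambda$ so that $|KG_2|\le\Lambda\Phi/4$.

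Lemma \ref{waves}(c) and \eqref{Gprop} give $\|\bar G_0-\Lambda\one_{Q'}\|_{L^1}\le1+\|\Gamma\|_{L^1}\le2$. So the third term contributes at most $2C_K$.

Since $G_0,G_1\ge0$, these estimates bound the $L^1$ norm of the last term in \eqref{split} independently of $\delta'$. This term has zero integral over $E^l$ for each $x$, so it is $2\delta'$-balanced. By Lemma \ref{linear}(b), it contributes at most $1$ when $\delta'$ is small. Adding the four bounds proves (P2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to construct $z=(w,w')$ that is piecewise a trajectory, satisfies the nonlocal, jump and final conditions, and obeys
\begin{equation}\label{outside}
Lw+g(w)=p+f(t,x,\tilde z_t,0)\qquad\text{for }x\notin\cO .
\end{equation}
Indeed, put $u=0$ outside $\cO$. For $x\in\cO$, let $u(t,x)$ be the least real root $\nu$ of
\[
\nu+f(t,x,\tilde z_t,\nu)=Y(t,x),\qquad Y=Lw+g(w)-p\in L^2 .
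\]
By (F1) this root exists and satisfies $|u|\le(|Y|+b_z)/(1-a)$. It is measurable, because $u\le y$ exactly when the supremum of $\nu+f(t,x,\tilde z_t,\nu)-Y$ over rational $\nu\le y$ is nonnegative. So $u$ is a control, and $z$ is a corresponding mild solution.

(a) Divide $[T_0,T]$ into intervals of length at most $r_0$, and treat them in order. Suppose that $z$ is known up to the left endpoint $s'$ of an interval $[s',s'']$. For $t$ in this interval, $\psi_t=\tilde z_t|_{[-r,-r_0]}$ is already known. Given $y\in C([s',s'']\times[0,1])$, extend it to times $t\le s'$ by the known displacement, and put
\[
\cF(y)(t)=p(t)+f_0(t,\psi_t,\tilde y_t),
\]
with $f_0$ extended by zero to $\cO$. By (F2) and dominated convergence, $\cF$ is continuous with bounded range. Apply Proposition \ref{core} with initial state $z(s')$, plus the prescribed jump if $s'$ is an impulse time. The final state is $z^*$ on the last interval and $0$ on the others. This gives \eqref{outside}. The nonlocal condition is unaffected, since it involves only times up to $\tau_q\le T_0$.

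(b) If $\fG=0$, the same induction starts at time $0$ from the history $\rho$, with the $t_k$ included among the division points.

Now assume (F3). Let $0=s_0<\dots<s_n=T$ consist of $0$, $T$, the $t_k$ and the $\tau_j$. Prescribe $z_i^1=0$ for $i<n$, $z_n^1=z^*$, and
\[
z_1^0=\rho(0)-\fG(0,\dots,0).
\]
For $i>1$, put $z_i^0=\fJ_k(t_k,0)$ if $s_{i-1}=t_k$, and $z_i^0=0$ if $s_{i-1}$ is not an impulse time.

Regard $y\in\mathcal Y$ as a left-continuous function on $(0,T]$. Extend it to $[-r,0]$ by
\[
y(s)=\rho^1(s)-h_1\big(y(s+\tau_1),\dots,y(s+\tau_q)\big).
\]
This is an explicit recursion, solved on $(-\tau_1,0]$, then on $(-2\tau_1,-\tau_1]$, and so on in finitely many steps. The extension is piecewise continuous. It depends continuously on $y$ in the supremum norm, since $h_1$ is uniformly continuous on bounded sets. Hence $\cF(y)(t)=p(t)+f_0(t,\tilde y_t)$ is continuous with bounded range.

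Let $w$ be given by Proposition \ref{core}. Extend $z=(w,w')$ from $(0,T]$ to $[-r,0]$ by the same recursion, with $\rho$ and $\fG$ in place of $\rho^1$ and $h_1$. The nonlocal condition then holds. Since $z(\tau_j)=0$ for all $j$, the recursion gives $z(0)=z_1^0=z(0^+)$. The jump conditions, the final condition and \eqref{outside} hold by construction.
\end{proof}

Proposition \ref{core} with $n=1$ and $\cF=p$ gives the following result for the bridge alone.

\begin{cor}\label{plain}
Let $g$ satisfy {\rm(G)}, let $\cO\subset(0,1)$ be nonempty and open, and let $T>0$. For all $z^0,z^*\in Z$ there is a control $u$, vanishing outside $\cO$, for which the hinged equation
\[
w''+cw'+dw_{xxxx}+g(w)=p+u
\]
has a mild solution from $z^0$ at time $0$ to $z^*$ at time $T$. This applies in particular to $g(w)=k(w^+)^\nu$ for every $\nu>0$, and to $g(w)=e^w-1$.
\end{cor}

If $g$ is locally Lipschitz, this is the unique solution with initial state $z^0$ and control $u$.

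\begin{obs}
For $\cO=(0,1)$, Theorem \ref{main}(b) requires only (G) and (F1). Thus the delayed growth bound of \cite[Theorem 3.1]{ZL} and the Lipschitz and smallness conditions of \cite[Theorem 4.1]{ZL} are unnecessary for system \eqref{sys}, and the controllability is exact in both settings. Part (a) uses nothing about $\fG$ except that the nonlocal condition involves only times up to $\tau_q$. In the first of those theorems the impulses may also depend on $u(t_k)$. These values can be set to zero without changing $u$ in $L^2$, which reduces that case to ours.
\end{obs}

\section{Conclusions and remarks}

A bridge whose cable force is continuous, nondecreasing and bounded below is exactly controllable from any open part of the deck, in any time, however fast that force grows. Under the hypotheses of Theorem \ref{main}, impulses, delays and nonlocal conditions do not destroy this property.

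Two hypotheses cannot simply be dropped. Suppose that $\cO$ is not dense, that $p=0$, and that there are no impulses or nonlocal terms. Take $y\in C_c^\infty((0,1)\setminus\overline\cO)$ with $y\ge0$ and $\|y\|_{L^2}=1$.

First, a lower bound on $g$ without monotonicity is not enough. Let $g(w)=w^2$, $f=0$ and $z(0)=0$. Following the test function method \cite{MP}, multiply the equation by $y^8$. Since $|\partial_x^4(y^8)|\le Cy^4$, every control gives
\[
\int_0^1\big(w'(T)+cw(T)\big)y^8\,dx=-\int_0^T\!\!\int_0^1\big(w^2y^8+dw\,\partial_x^4(y^8)\big)\,dx\,dt\le C'T .
\]
So some states cannot be reached.

Second, the bound on $f$ outside $\cO$ cannot be replaced by a global Lipschitz condition. Let $g(w)=kw^+$ and
\[
f=\big(d\langle w(t),y_{xxxx}\rangle+k\langle w(t)^+,y\rangle\big)\,y .
\]
Then $Y=\langle w,y\rangle$ solves $Y''+cY'=0$, whatever the control.

Our argument does not cover restoring forces that are unbounded in both directions, such as $w^3$. For that force we know only the large-time result of \cite{Lo}. We have also given no estimate of the cost of the control. It would be interesting to determine how this cost depends on $T$ and on the growth of $g$.

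\begin{thebibliography}{99}

\bibitem{CGL} Carrasco, A., Guevara, C., and Leiva, H., Controllability of the impulsive semilinear beam equation with memory and delay, \emph{IMA J. Math. Control Inform.} \textbf{36} (2019), 213--223.

\bibitem{CM} Chen, Y., and McKenna, P. J., Traveling waves in a nonlinearly suspended beam: theoretical results and numerical observations, \emph{J. Differential Equations} \textbf{136} (1997), 325--355.

\bibitem{Cd} C\'ordoba, A., The Kakeya maximal function and the spherical summation multipliers, \emph{Amer. J. Math.} \textbf{99} (1977), 1--22.

\bibitem{Co} Coron, J.-M., \emph{Control and Nonlinearity}, Amer. Math. Soc., Providence, 2007.

\bibitem{DL} Dehman, B., and Lebeau, G., Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, \emph{SIAM J. Control Optim.} \textbf{48} (2009), 521--550.

\bibitem{Fe} Fefferman, C., The multiplier problem for the ball, \emph{Ann. of Math.} \textbf{94} (1971), 330--336.

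\bibitem{Ha} Haraux, A., S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, \emph{J. Math. Pures Appl.} \textbf{68} (1989), 457--465.

\bibitem{In} Ingham, A. E., Some trigonometrical inequalities with applications to the theory of series, \emph{Math. Z.} \textbf{41} (1936), 367--379.

\bibitem{LT} Lasiecka, I., and Triggiani, R., Exact controllability of semilinear abstract systems with application to waves and plates boundary control problems, \emph{Appl. Math. Optim.} \textbf{23} (1991), 109--154.

\bibitem{LM} Lazer, A. C., and McKenna, P. J., Large-amplitude periodic oscillations in suspension bridges: some new connections with nonlinear analysis, \emph{SIAM Rev.} \textbf{32} (1990), 537--578.

\bibitem{Le} Leiva, H., Exact controllability of the suspension bridge model proposed by Lazer and McKenna, \emph{J. Math. Anal. Appl.} \textbf{309} (2005), 404--419.

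\bibitem{Lo} Loyola, C., Stabilization and control of the semilinear hinged plate equation, arXiv:2511.17468.

\bibitem{MP} Mitidieri, E., and Pohozaev, S. I., A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities, \emph{Proc. Steklov Inst. Math.} \textbf{234} (2001).

\bibitem{NX} Niu, J., and Xiang, S., Small-time global controllability of NLS on torus with localized internal control, arXiv:2612.33071.

\bibitem{Wo} Wolff, T., Recent work connected with the Kakeya problem, in \emph{Prospects in Mathematics}, Amer. Math. Soc., Providence, 1999, 129--162.

\bibitem{Yu} Yu, L., \emph{Exact controllability of the Lazer--McKenna suspension bridge equation}, Ph.D. dissertation, University of Nevada, Las Vegas, 2014.

\bibitem{ZS} Zames, G., and Shneydor, N. A., Dither in nonlinear systems, \emph{IEEE Trans. Automat. Control} \textbf{21} (1976), 660--667.

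\bibitem{ZhLi} Zhang, L., and Li, X., Global exact controllability for Schr\"odinger equations with Lipschitz and logarithmic nonlinearities, arXiv:2610.27658.

\bibitem{Zh} Zhang, X., Exact controllability of semilinear plate equations, \emph{Asymptot. Anal.} \textbf{27} (2001), 95--125.

\bibitem{ZL} Zouhair, W., and Leiva, H., Controllability of suspension bridge model proposed by Lazer and Mckenna under the influence of impulses, delays, and non-local conditions, arXiv:2212.13978.

\end{thebibliography}
\end{document}
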